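# Piggyback differentiation of pixelwise convex problems: statistical convergence without regularity, and a sharp Dini threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the piggyback primal-dual algorithm, which differentiates a loss evaluated at the minimizer of $f(K(\theta)x)+g(x)-\langle z,x\rangle$. We take $g$ strongly convex and $f$ finite, each a sum of arbitrary convex potentials acting on single coordinates or on Euclidean norms of blocks. For every $C^2$ parametrization $K(\theta)$, the computed gradients converge to the true one, locally in measure in $(\theta,z)$, along a set of iterations of density one. Neither smoothness, nor definability, nor uniqueness of the dual solution is needed. For scalar $C^{1,1}$ potentials the whole sequence converges in mean. In that class, an $L^1$ modulus of continuity $\omega$ for the second derivatives guarantees almost everywhere convergence if and only if $\int_0^1\omega(h)\,dh/h<\infty$. A last example shows that the first result fails for general convex $f$.

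**Key words.** Saddle-point problems, piggyback algorithm, automatic differentiation, nonsmooth optimization, bilevel learning, Dini condition

**AMS subject classifications.** 90C31, 49M29, 90C25, 90C47, 49J45

## 1. Introduction

In [1], Bogensperger, Chambolle and Pock analysed a method, used earlier in [8], for learning the operator $K$ in a problem $\min_x f(Kx)+g(x)$. It runs the primal-dual algorithm of [7] together with a linearized copy of itself, in the manner of [13], and reads the gradient of the loss from the two states. They proved linear convergence when $g$ and $f^*$ are strongly convex and $g^*$ and $f$ are locally $C^{2,\alpha}$.

The method is used well outside these hypotheses, and [1] names two obstacles to a more general theory. First, a proximity operator is differentiable only almost everywhere, and it is not known where the iterates fall. Second, for $\ell^1$ or total variation penalties the dual solution need not be unique. The iteration is then not a contraction, and the adjoint states need not stay bounded a priori.

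Convergence of derivatives is classical for smooth contractions [11]. Bolte, Pauwels and Vaiter [5] obtained it at almost every parameter for nonsmooth maps that have a contractive conservative Jacobian; see also [3, 12]. This covers semialgebraic contractions, but it forces the Jacobian to be continuous at almost every point. Mehmood and Ochs [16] treat partly smooth functions under nondegeneracy conditions. Weak derivatives of nonsmooth iterations are used in [10]. For the algorithm of [1], a posteriori bounds are derived in [2] under strong convexity and $C^{2,1}$ regularity. More recently, [18] develops single-loop methods for nonsmooth bilevel problems, and [4] gives an adjoint formula without uniqueness for the optimal value of a definable problem. We know of no published convergence theorem for the algorithm of [1] that allows nonunique dual solutions, or second derivatives that are merely measurable.

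In this paper we address both obstacles for *pixelwise* functions, a class that contains the $\ell^1$ and $\ell^{2,1}$ norms, their usual smoothings, and all learned convex scalar potentials. We keep the strong convexity of $g$, and we regard the data $z$ as generic, as it is in denoising. The operator may have any smooth structure, convolutional for instance. We prove that the unmodified algorithm converges in measure along a set of iterations of density one. For scalar $C^{1,1}$ potentials we then determine exactly which $L^1$ moduli of the second derivatives guarantee almost everywhere convergence. In particular, avoiding the points of nondifferentiability does not suffice: the algorithm may do so and still diverge for almost every $K$.

The proofs do not linearize at the limit. We integrate the energy identity of the differentiated algorithm with respect to the parameter. For a scalar potential $\varphi$, the dissipation $\varphi''(a)\dot a^2$ is the square of the derivative of $\int^a\sqrt{\varphi''}$. It is therefore weakly lower semicontinuous, however rough $\varphi''$ is. This primitive is familiar in degenerate parabolic equations [9], and upgrading weak convergence through quadratic identities is a standard idea of compensated compactness [19]. The special role of scalar nonlinearities also appears in [15]. Our divergence example is in the spirit of the failure of almost everywhere convergence for translates of bounded functions [6].

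Section 2 states the results, and Section 3 collects facts on convex potentials. Section 4 proves the general convergence theorem, Section 5 the error estimates, and Section 6 the two negative results. Section 7 returns to the shearlet model of [1].

## 2. Derivatives of pixelwise saddle-point problems

We consider

$$
(\mathcal P)\qquad \min_{x\in\mathbb R^n}\ f(K(\theta)x)+g(x)-\langle z,x\rangle ,
$$

with $z\in\mathbb R^n$ and $\theta$ in an open set $\Theta\subset\mathbb R^d$. A function is *pixelwise* if the coordinates can be split into blocks so that it is a sum of one term per block, of one of two types:

- a *scalar* block: $\varphi(a)$, with $a\in\mathbb R$;
- a *radial* block: $\varphi(|a|)$, with $a$ a vector and $\varphi$ even.

Each potential $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and may depend on the block.

**Assumption (A).** The functions $f$ and $g$ are pixelwise, $f$ is finite, and $g$ is $\gamma$-strongly convex with $\gamma>0$. The map $K:\Theta\to\mathbb R^{m\times n}$ is $C^2$. The steps $\tau,\sigma>0$ satisfy $\tau\sigma\|K(\theta)\|^2<1$ on $\Theta$. The function $\ell:\mathbb R^n\to\mathbb R$ has a Lipschitz gradient.

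Let $x(\theta,z)$ be the solution of $(\mathcal P)$, and let $\mathcal L(\theta,z)=\ell(x(\theta,z))$.

On each block, $\operatorname{prox}_{\tau g}$ and $\operatorname{prox}_{\sigma f^*}$ have the form $\pi(u)$ or $\pi(|u|)u/|u|$, with $\pi$ nondecreasing and $1$-Lipschitz. Fix any Borel function $\pi'$ with values in $[0,\operatorname{Lip}\pi]$ that equals the derivative of $\pi$ wherever it exists. We define $\nabla\operatorname{prox}$ as $\pi'(u)$ on a scalar block. On a radial block we define it as

$$
\pi'(|u|)\,e\otimes e+\frac{\pi(|u|)}{|u|}(I-e\otimes e),\qquad e=u/|u|,
$$

and as $\pi'(0)I$ at $u=0$.

**Piggyback algorithm.** Choose $x^0,y^0,X^0,Y^0$ independently of $(\theta,z)$. For $k\ge0$, let

$$
\begin{aligned}
\tilde x^k&=x^k-\tau(K^*y^k-z), & \tilde X^k&=X^k-\tau(K^*Y^k+\nabla\ell(x^k)),\\
x^{k+1}&=\operatorname{prox}_{\tau g}(\tilde x^k), & X^{k+1}&=\nabla\operatorname{prox}_{\tau g}(\tilde x^k)\tilde X^k,\\
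\tilde y^k&=y^k+\sigma K(2x^{k+1}-x^k), & \tilde Y^k&=Y^k+\sigma K(2X^{k+1}-X^k),\\
y^{k+1}&=\operatorname{prox}_{\sigma f^*}(\tilde y^k), & Y^{k+1}&=\nabla\operatorname{prox}_{\sigma f^*}(\tilde y^k)\tilde Y^k .
\end{aligned}
$$

This is Algorithm 1 of [1]. Its estimate of $\partial_{\theta_j}\mathcal L$ is

$$
G^k_j=\langle y^k,(\partial_jK)X^k\rangle+\langle Y^k,(\partial_jK)x^k\rangle .
$$

Write $\operatorname{av}_N=\frac1N\sum_{k=1}^N$. We say that $v^k\to v$ *statistically* on an open set if

$$
\operatorname{av}_N\int_U\min\{|v^k-v|,1\}\to0
$$

for every compact subset $U$. By the Koopman–von Neumann lemma, this is equivalent to local convergence in measure along a set of integers of density one.

**Theorem 2.1.** *Assume (A).*

1. *The solution $x$ belongs to $H^1_{\rm loc}(\Theta\times\mathbb R^n)$, and $G^k\to\nabla_\theta\mathcal L$ statistically on $\Theta\times\mathbb R^n$.*
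2. *For every $z$, one has $x(\cdot,z)\in H^1_{\rm loc}(\Theta)$. For every compact $U\subset\Theta$ and $1\le p<2$,*
$$
\operatorname{av}_N\int_U|D_\theta x^k-D_\theta x|^p\,d\theta\to0 .
$$

The second statement concerns the derivative computed by backpropagation through the iterations.

**Remark 1.** Let $(\theta,z)$ be random with an absolutely continuous law. By Theorem 2.1, stopping at an independent uniform index $k\le N$ gives an estimate that converges in probability to $\nabla_\theta\mathcal L$ as $N\to\infty$. By Markov's inequality, so does the coordinatewise median of $G^1,\dots,G^N$.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. We say that $\varphi''$ *has $L^1$ modulus $\omega$* if, for every $R$,

$$
\int_{-R}^R|\varphi''(a+h)-\varphi''(a)|\,da\le C_R\,\omega(h),\qquad 0<h\le1 .
$$

The Dini condition is

$$
\int_0^1\frac{\omega(h)}h\,dh<\infty. \tag{2.1}
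$$

**Theorem 2.2.** *Assume (A), that all blocks are scalar, and that $\nabla f$ is Lipschitz.*

1. *The whole sequence $G^k$ converges to $\nabla_\theta\mathcal L$ in $L^p_{\rm loc}(\Theta\times\mathbb R^n)$, for every $1\le p<\infty$.*
2. *Suppose also that $g$ has a Lipschitz gradient, and that the second derivatives of all potentials have $L^1$ modulus $\omega$. Then for almost every $\theta$ and every ball $U\subset\mathbb R^n$, there are $C>0$ and $\rho\in(0,1)$ such that*
$$
\int_U|G^k-\nabla_\theta\mathcal L|^2\,dz\le C\,\omega(\rho^k).
$$
*If (2.1) holds, then $G^k\to\nabla_\theta\mathcal L$ for almost every $(\theta,z)$.*

The two negative results use the data

$$
n=1,\quad g(x)=\ell(x)=\tfrac12x^2,\quad \tau=\sigma=\tfrac14,\quad(\theta,z)\in(2,3)\times(1,2). \tag{2.2}
$$

**Theorem 2.3.** *Let $\omega$ be any modulus for which (2.1) fails. Take (2.2), $m=1$, $K(\theta)=\theta$ and zero initial values. For every small $\varepsilon>0$ there is $f\in C^{1,1}(\mathbb R)$ such that $|f''-1|\le\varepsilon$, $f''$ has $L^1$ modulus $\omega$, and for almost every $(\theta,z)$:*

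- *$\operatorname{prox}_{\sigma f^*}$ is differentiable at $\lim_k\tilde y^k$ and at all but finitely many $\tilde y^k$;*
- *the sequence $G^k$ diverges.*

**Theorem 2.4.** *Take (2.2), $m=2$, $K(\theta)=(\theta,0)^T$, $y^0=(0,1)$ and the other initial values zero. There is a strongly convex $f\in C^{1,1}(\mathbb R^2)$, not pixelwise, such that for almost every $(\theta,z)$ the differentiability statement of Theorem 2.3 holds and*

$$
\liminf_{N\to\infty}\operatorname{av}_N\min\{|G^k-\partial_\theta\mathcal L|,1\}>0 .
$$

*Here $\nabla\operatorname{prox}$ is the classical Jacobian where it exists, and is arbitrary elsewhere.*

**Remark 2.** Condition (2.1) is sharp for the classes defined by an $L^1$ modulus. We do not claim that it is necessary for an individual potential. We do not know whether the whole sequence converges in measure under (A) alone.

## 3. Convex potentials along curves

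A dot denotes the derivative with respect to a real variable $t$. We use the following fact [17]:

$$
\text{if }u\text{ is absolutely continuous and }Z\subset\mathbb R\text{ is null, then }\dot u=0\text{ a.e. on }\{u\in Z\}. \tag{3.1}
$$

It implies that for pixelwise functions and Lipschitz curves $u$,

$$
\tfrac d{dt}\operatorname{prox}(u)=\nabla\operatorname{prox}(u)\,\dot u\quad\text{a.e.}, \tag{3.2}
$$

whatever representative $\pi'$ was chosen.

### 3.1. Scalar potentials

Let $\varphi''$ be the pointwise second derivative of a potential $\varphi$. It exists almost everywhere in the domain. Let $\Psi$ be a primitive of $\sqrt{\varphi''}$ on the interval $\operatorname{dom}\partial\varphi$. If $\beta_i\in\partial\varphi(\alpha_i)$, the Cauchy–Schwarz inequality gives

$$
|\Psi(\alpha_1)-\Psi(\alpha_2)|^2\le(\alpha_1-\alpha_2)(\beta_1-\beta_2). \tag{3.3}
$$

Call an interior point $\alpha$ of the domain *regular* if

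$$
\partial\varphi(\alpha+s)\subset\varphi'(\alpha)+s\varphi''(\alpha)+o(s)\quad\text{and}\quad\Psi'(\alpha)=\sqrt{\varphi''(\alpha)}.
$$

By Lebesgue's differentiation theorems, almost every point of the domain is regular.

**Lemma 3.1.** *If $\alpha,\beta$ are Lipschitz and $\beta(t)\in\partial\varphi(\alpha(t))$, then $\psi=\Psi(\alpha)$ is Lipschitz and $\dot\alpha\dot\beta=\dot\psi^2$ a.e.*

*Proof.* By (3.3), $\psi$ is Lipschitz, and $\dot\psi=0$ wherever $\dot\alpha=0$. At almost every other point $\alpha(t)$ is regular, by (3.1), and both sides equal $\varphi''(\alpha)\dot\alpha^2$. ∎

### 3.2. Blocks

Let $F$ be pixelwise and $b\in\partial F(a)$. We work on one block and omit its index.

- On a scalar block, put $\alpha=a$, $\beta=b$, $e=1$ and $\Gamma=0$.
- On a radial block, put $\alpha=|a|$ and $\beta=|b|$. If $a\ne0$, put $e=a/\alpha$ and $\Gamma=(\beta/\alpha)(I-e\otimes e)$, and note that $b=\beta e$. If $a=0$, put $\Gamma=0$.

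In both cases $\beta\in\partial\varphi(\alpha)$, and we set $\psi=\Psi(\alpha)$. Along a Lipschitz curve $(a,b)$ in the graph of $\partial F$, Lemma 3.1 gives, on each block,

$$
\langle\dot a,\dot b\rangle=\dot\psi^2+\langle\Gamma\dot a,\dot a\rangle\quad\text{a.e.} \tag{3.4}
$$

We also define a matrix $H$ and a subspace $S$, block by block:

- on a radial block with $a=0$, let $H=0$ and let $S$ be the whole block;
- otherwise, if $\alpha$ is regular, let $H=\varphi''(\alpha)e\otimes e+\Gamma$ and $S=\{0\}$;
- in the remaining case, let $H=\Gamma$ and $S=\mathbb Re$.

The next lemma allows multipliers that are merely measurable.

**Lemma 3.2.** *Let $a$ be absolutely continuous and $b$ bounded and measurable, with $b(t)\in\partial F(a(t))$. For almost every $t$, one has $\dot a(t)\perp S(t)$, and there is a sequence $s\downarrow0$ along which*

$$
\Delta b:=b(t+s)-b(t)\to0,\qquad \Delta b\in sH(t)\dot a(t)+S(t)+o(s).
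$$

*Proof.* The orthogonality follows from (3.1). At a Lebesgue point of $b$, choose a sequence with $\Delta b\to0$. There is nothing more to prove on a radial block with $a(t)=0$. On any other block,

$$
\Delta b=(\Delta\beta)e+\beta(t+s)\Delta e=(\Delta\beta)e+s\Gamma\dot a+o(s).
$$

If $\alpha(t)$ is regular, then $\Delta\beta=s\varphi''(\alpha)\dot\alpha+o(s)$. Otherwise $(\Delta\beta)e\in S$. ∎

## 4. Proof of Theorem 2.1

### 4.1. The proximal point form

Following [14], introduce

$$
M=\begin{pmatrix}I/\tau&-K^*\\-K&I/\sigma\end{pmatrix}>0,\qquad w^k=(x^k,y^k),\qquad r^k=w^{k-1}-w^k .
$$

Set $p^k=(\tilde x^{k-1}-x^k)/\tau-\gamma x^k$ and $q^k=(\tilde y^{k-1}-y^k)/\sigma$. The iteration reads

$$
Mr^k=(\gamma x^k+p^k+K^*y^k-z,\ \ q^k-Kx^k). \tag{4.1}
$$

Moreover $b^k\in\partial F(a^k)$, where

$$
a^k=(x^k,q^k),\qquad b^k=(p^k,y^k),\qquad F(x,q)=g(x)-\tfrac\gamma2|x|^2+f(q).
$$

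The function $F$ is pixelwise, and the notation of Section 3.2 will refer to it.

Since $f$ is finite and $g$ is strongly convex, saddle points exist and are locally bounded in $(\theta,z)$. For any saddle point $w^*$, monotonicity and (4.1) give

$$
|w^k-w^*|_M^2+|r^k|_M^2+2\gamma|x^k-x|^2\le|w^{k-1}-w^*|_M^2 .
$$

Hence, as usual [7, 14], $w^k$ converges to a saddle point $w=(x,y)$. Write $\mathbf Kx=(x,Kx)$. Then $a^k\to a=\mathbf Kx$ and $b^k\to b=(p,y)$, with

$$
b\in\partial F(a),\qquad \gamma x+\mathbf K^*b=z. \tag{4.2}
$$

Locally uniformly in the parameters,

$$
\sup_k(|a^k|+|b^k|)+\sum_k\big(|r^k|^2+|a^k-a|^2\big)\le C. \tag{4.3}
$$

Each iterate is locally Lipschitz in $(\theta,z)$. Of the limit $b$ we only know that it is Borel and locally bounded.

### 4.2. Derivatives along a line

Let $(\theta,z)$ move at unit speed on a compact segment, parametrized by $t\in I$.

**Proposition 4.1.** *The functions $x$ and $\psi=\Psi(\alpha)$, on each block, belong to $H^1(I)$. The quantities $\operatorname{av}_N\int_I|\dot x^k|^2$ and $\int_I|\dot x|^2$ are bounded, locally uniformly with respect to the segment. If*

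$$
D^k=\gamma|\dot x^k-\dot x|^2+\tfrac12|\dot r^k|_M^2+\sum_{\rm blocks}|\dot\psi^k-\dot\psi|^2,
$$

*then $\operatorname{av}_N\int_I\min\{D^k,1\}\to0$. Finally, for almost every $t$, one has $\dot a\perp S$ and*

$$
\gamma\langle\dot x,v\rangle+\langle H\dot a,\mathbf Kv\rangle=\langle\dot z-\dot K^*y,v\rangle\quad\text{whenever }\mathbf Kv\perp S. \tag{4.4}
$$

*Proof. Step 1: energy bounds.* Differentiate (4.1) and take the scalar product with $\dot w^k$. Put

$$
\mathcal E^k=\gamma|\dot x^k|^2+\langle\dot a^k,\dot b^k\rangle+\tfrac12|\dot r^k|_M^2,\qquad \Phi^k=\langle\dot Kx^k,y^k\rangle .
$$

The three terms of $\mathcal E^k$ are nonnegative. We obtain

$$
\begin{aligned}
\tfrac12|\dot w^k|_M^2-\tfrac12|\dot w^{k-1}|_M^2+\mathcal E^k
={}&\dot\Phi^k+\langle\dot z-2\dot K^*y^k,\dot x^k\rangle\\
&-\langle\ddot Kx^k,y^k\rangle+\langle\dot Mr^k,\dot w^k\rangle .
\end{aligned} \tag{4.5}
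$$

Integrate over $I$ and sum over $k\le N$. The functions $\Phi^k$ are uniformly bounded, and the term linear in $\dot x^k$ is absorbed by Young's inequality. With norms in $L^2(I)$,

$$
\|\dot w^N\|^2+\sum_{k\le N}\int_I\mathcal E^k\le CN+C\max_{k\le N}\|\dot w^k\|\sum_{k\le N}\|r^k\|.
$$

By (4.3), $\sum_{k\le N}\|r^k\|=o(\sqrt N)$. It follows that $\max_{k\le N}\|\dot w^k\|^2\le CN$, and then that

$$
\operatorname{av}_N\int_I\mathcal E^k\le C,\qquad \operatorname{av}_N\int_I|r^k||\dot w^k|\to0. \tag{4.6}
$$

By (3.4) and the differentiated second component of (4.1), we get $\operatorname{av}_N\|\dot v^k\|^2\le C$ for $v^k=a^k$ and for $v^k=\psi^k$. These sequences converge pointwise and boundedly; for $\psi^k$ this uses (3.3). Their Cesàro means therefore converge weakly in $H^1(I)$, and uniformly. Thus $a,\psi\in H^1(I)$, and by Cauchy–Schwarz,

$$
\operatorname{av}_N\int_I\langle m^k,\dot v^k\rangle\to\int_I\langle m,\dot v\rangle\quad\text{whenever }m^k\to m\text{ in }L^2(I). \tag{4.7}
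$$

*Step 2: the energy defect.* Let $J=[t_1,t_2]\subset I$ and $\Phi=\langle\dot Kx,y\rangle$. Average (4.5) over $k\le N$, integrate over $J$, and discard $|\dot w^N|_M^2$. By (4.6) and (4.7),

$$
\limsup_N\operatorname{av}_N\int_J\mathcal E^k\le E(J),
$$

where

$$
E(J)=\Phi(t_2)-\Phi(t_1)+\int_J\Big(\langle\dot z-2\dot K^*y,\dot x\rangle-\langle\ddot Kx,y\rangle\Big).
$$

For $v=x$ and $v=\psi$, (4.7) gives

$$
\operatorname{av}_N\int_J|\dot v^k|^2=\operatorname{av}_N\int_J|\dot v^k-\dot v|^2+\int_J|\dot v|^2+o(1).
$$

For the angular terms, let $\Gamma^k_R$ be $\Gamma^k$ with its eigenvalues truncated at $R$, multiplied by the indicator of $\{a\ne0\}$ on the block considered. It converges pointwise and boundedly to the truncation $\Gamma_R$ of $\Gamma$. We have

$$
\langle\Gamma^k\dot a^k,\dot a^k\rangle\ge2\langle\Gamma_R^k\dot a,\dot a^k\rangle-\langle\Gamma_R^k\dot a,\dot a\rangle .
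$$

Using (4.7) and then letting $R\to\infty$, we find

$$
\liminf_N\operatorname{av}_N\int_J\langle\Gamma^k\dot a^k,\dot a^k\rangle\ge\int_J\langle\Gamma\dot a,\dot a\rangle .
$$

Where $\alpha$ is regular, $\dot\psi^2=\varphi''(\alpha)\dot\alpha^2$ a.e. Hence $\dot\psi^2+\langle\Gamma\dot a,\dot a\rangle\ge\langle H\dot a,\dot a\rangle$ a.e. on each block. Combining these facts with (3.4), we see that $\langle H\dot a,\dot a\rangle$ is integrable and that

$$
\limsup_N\operatorname{av}_N\int_JD^k\le\nu(J):=E(J)-\int_J\big(\gamma|\dot x|^2+\langle H\dot a,\dot a\rangle\big). \tag{4.8}
$$

The interval function $\nu$ is additive and nonnegative, so it is the increment of a nondecreasing function.

*Step 3: the defect is singular.* Take $t$ and a sequence $s\downarrow0$ as in Lemma 3.2. We may assume that $x$ is differentiable at $t$, and that $t$ is a Lebesgue point of the integrands above. Since $\Delta y\to0$,

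$$
\Delta\Phi=s\langle\ddot Kx+\dot K\dot x,y\rangle+\langle\dot Kx,\Delta y\rangle+o(s).
$$

Therefore

$$
E([t,t+s])=\langle\dot Kx,\Delta y\rangle+s\langle\dot z-\dot K^*y,\dot x\rangle+o(s).
$$

Subtracting (4.2) at $t$ from (4.2) at $t+s$ gives

$$
\mathbf K^*\Delta b=s(\dot z-\dot K^*y-\gamma\dot x)+o(s). \tag{4.9}
$$

Take the product of (4.9) with $\dot x$, and use $\dot a=\mathbf K\dot x+(0,\dot Kx)$. Then

$$
E([t,t+s])=s\gamma|\dot x|^2+\langle\dot a,\Delta b\rangle+o(s).
$$

The uncontrolled part of $\Delta b$ lies in $S$, which is orthogonal to $\dot a$. Thus $\langle\dot a,\Delta b\rangle=s\langle H\dot a,\dot a\rangle+o(s)$, and $\nu([t,t+s])=o(s)$ along the sequence. Taking instead the product of (4.9) with $v$ proves (4.4).

Given $\varepsilon>0$, Vitali's covering theorem now provides finitely many disjoint intervals $J$ with $\nu(J)\le\varepsilon|J|$ that cover $I$ up to a set of measure $\varepsilon$. By (4.8),

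$$
\limsup_N\operatorname{av}_N\int_I\min\{D^k,1\}\le\varepsilon(1+|I|).\qquad∎
$$

Apply the proposition to segments parallel to the coordinate axes. Fubini's theorem gives the $H^1$ assertions of Theorem 2.1. By dominated convergence, $D^k\to0$ statistically on $\Theta\times\mathbb R^n$ for each coordinate direction. For the directions of $\theta$, the same holds on $\Theta$ for each fixed $z$. Together with the averaged $L^2$ bound, this proves part 2 of the theorem.

### 4.3. The adjoint states

Define $W^k,R^k,P^k,Q^k,A^k,B^k$ from the adjoint variables by the formulas that define $w^k,r^k,p^k,q^k,a^k,b^k$. Then

$$
MR^k=(\gamma X^k+\mathbf K^*B^k+\nabla\ell(x^{k-1}),\ \ Q^k-KX^k). \tag{4.10}
$$

The two matrices $\nabla\operatorname{prox}$ are symmetric, with spectra in $[0,1/(1+\tau\gamma)]$ and $[0,1]$ respectively. Hence $\langle A^k,B^k\rangle\ge0$. Multiplying (4.10) by $W^k$ gives

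$$
\tfrac12|W^k|_M^2-\tfrac12|W^{k-1}|_M^2+\tfrac12|R^k|_M^2+\tfrac\gamma2|X^k|^2\le\tfrac1{2\gamma}|\nabla\ell(x^{k-1})|^2 . \tag{4.11}
$$

So $|W^k|+|B^k|\le C\sqrt k$. By (4.3), $\operatorname{av}_N|a^k-a||B^k|\to0$ pointwise.

There is therefore a set $\mathcal N$ of density one along which the following tend to zero locally in measure: the product $|a^k-a||B^k|$, and the defects $D^k$ for all coordinate directions. Every sequence in $\mathcal N$ tending to infinity has a subsequence along which they tend to zero almost everywhere. It suffices to prove that $G^k\to\nabla_\theta\mathcal L$ almost everywhere along such a subsequence. We fix one, and a parameter outside the relevant null sets.

By (3.2), the sequence $-\sum_i\partial_i\ell(x)\,\partial_{z_i}w^k$ solves the adjoint recursion with the constant source $\nabla\ell(x)$. Its difference with $W^k$ satisfies (4.11) with the source $\nabla\ell(x^{k-1})-\nabla\ell(x)$, which is square summable. The first component and the increments of this difference therefore tend to zero. Since $D^k\to0$ in the directions of $z$,

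$$
X^k\to X:=-\sum_i\partial_i\ell(x)\,\partial_{z_i}x,\qquad R^k\to0 .
$$

With (4.10), and because each $\partial_{z_i}a$ is orthogonal to $S$, we obtain

$$
A^k\to\mathbf KX,\qquad \mathbf KX\perp S,\qquad \mathbf K^*B^k\to-\gamma X-\nabla\ell(x). \tag{4.12}
$$

From now on a dot denotes $\partial_{\theta_j}$. From $D^k\to0$ and (4.1), we have $\dot a^k\to\dot a$ and $\dot\psi^k\to\dot\psi$. We claim that

$$
\langle\dot a,B^k\rangle\to\langle H\dot a,\mathbf KX\rangle . \tag{4.13}
$$

We check this on each block. On a radial block with $a=0$ we have $\dot a=0$, and there is nothing to prove. On any other block, the unit vector $e^k$ attached to $a^k$ is defined for large $k$, and $|e^k-e|\le C|a^k-a|$.

The pairs $(A^k,B^k)$ and $(\dot a^k,\dot b^k)$ are produced by the same matrix $\nabla\operatorname{prox}$. On a radial block, the argument of this matrix is a positive multiple of $e^k$. The formula for the matrix gives

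$$
B^k=\Gamma^kA^k+\langle e^k,B^k\rangle e^k,\qquad \dot\alpha^k\langle e^k,B^k\rangle=\dot\beta^k\langle e^k,A^k\rangle .
$$

The term $\Gamma^kA^k$ converges to $\Gamma\mathbf KX$. There are two cases for the other term.

- If $\dot\alpha\ne0$, then $\alpha$ is regular, and $\dot\alpha^k\dot\beta^k=(\dot\psi^k)^2\to\varphi''(\alpha)\dot\alpha^2$. Hence $\dot\beta^k/\dot\alpha^k\to\varphi''(\alpha)$, and $B^k\to H\mathbf KX$ on this block.
- If $\dot\alpha=0$, then $\dot a\perp e$ and $H\dot a=\Gamma\dot a$. Moreover $|\langle\dot a,e^k\rangle\langle e^k,B^k\rangle|\le C|a^k-a||B^k|\to0$.

This proves (4.13). Since $|x^k-x||Y^k|\to0$, we conclude that

$$
\begin{aligned}
G_j^k&=\langle\dot K^*y,X\rangle+\langle B^k,\dot a-\mathbf K\dot x\rangle+o(1)\\
&\to\langle\dot K^*y,X\rangle+\langle H\dot a,\mathbf KX\rangle+\gamma\langle X,\dot x\rangle+\langle\nabla\ell(x),\dot x\rangle .
\end{aligned}
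$$

The first three terms cancel, by (4.4) with $v=X$ and $\dot z=0$. The last one is $\partial_{\theta_j}\mathcal L$. This proves Theorem 2.1. ∎

## 5. Error analysis: proof of Theorem 2.2

Now $f^*$ is strongly convex, so the operator on the right of (4.1) and its linearizations are strongly monotone. The state and adjoint iterations are then contractions for $|\cdot|_M$. Locally uniformly in the parameters, there are $C$ and $\rho_0\in(0,1)$ with

$$
\begin{gathered}
|a^k-a|+|b^k-b|\le C\rho_0^k,\qquad |D_za^k|+|D_zb^k|\le C,\\
|W^k+D_zw^k\,\nabla\ell(x)|\le C\rho_0^k .
\end{gathered}\tag{5.1}
$$

The last bound comes from comparing the two recursions as in Section 4.3.

Let $G$ be given by the formula for $G^k$, with $w$ and $-D_zw\,\nabla\ell(x)$ in place of $w^k$ and $W^k$. Then

$$
|G^k-G|\le C\big(|D_zw^k-D_zw|+\rho_0^k\big). \tag{5.2}
$$

### 5.1. Convergence in mean

Fix $\theta$, and let a dot denote one of the derivatives $\partial_{z_i}$. Write $[v]=v^k-v$ and $V^k=\dot w^k-\dot w$. Differentiate (4.1) and its limit, subtract, and multiply by $V^k$:

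$$
\tfrac12|V^k|_M^2-\tfrac12|V^{k-1}|_M^2+\tfrac12|V^k-V^{k-1}|_M^2+\gamma|[\dot x]|^2+\langle[\dot x],[\dot p]\rangle+\langle[\dot q],[\dot y]\rangle=0 .
$$

For a small $\varepsilon>0$, consider the scalar pairs

$$
(\alpha,\beta)=(x_i,p_i)\qquad\text{and}\qquad(\alpha,\beta)=(q_i-\varepsilon y_i,\ y_i+\varepsilon q_i).
$$

Each pair lies, for the iterates and for the limit, on the graph of the subdifferential of one convex function. For the second type this holds because $\nabla f$ is Lipschitz. For that type we also have

$$
(1-\varepsilon^2)[\dot q_i][\dot y_i]=[\dot\alpha][\dot\beta]+\varepsilon[\dot y_i]^2-\varepsilon[\dot q_i]^2 .
$$

By (4.1), $|[\dot q]|\le C(|[\dot x]|+|V^k-V^{k-1}|)$, so the last term can be absorbed when $\varepsilon$ is small. We obtain, with $c>0$ and fixed positive weights $c_i$ indexed by the pairs,

$$
(1+c)|V^k|_M^2\le|V^{k-1}|_M^2-\sum_ic_i[\dot\alpha_i][\dot\beta_i].
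$$

Let $\psi_i$ be the function attached to the $i$-th pair by Lemma 3.1. Applying that lemma to the iterate and to the limit gives

$$
-[\dot\alpha][\dot\beta]=\dot\alpha[\dot\beta]+\dot\beta[\dot\alpha]-2\dot\psi[\dot\psi]-[\dot\psi]^2 .
$$

Consequently

$$
(1+c)|V^k|_M^2\le|V^{k-1}|_M^2+\sum_ic_i\big(\dot\alpha_i[\dot\beta_i]+\dot\beta_i[\dot\alpha_i]-2\dot\psi_i[\dot\psi_i]\big). \tag{5.3}
$$

Each error term is a fixed bounded function times the derivative of a function $d^k$. By (5.1) and (3.3), the $d^k$ are locally uniformly Lipschitz and of size $O(\rho_0^k)$.

For $m$ bounded with compact support, put $\omega_m(h)=\sup_{|v|\le h}\|m(\cdot+v)-m\|_1$. Its mollification $m_h$ at scale $h$ satisfies

$$
\|m-m_h\|_1+h\|\nabla m_h\|_1\le C\omega_m(h). \tag{5.4}
$$

Taking $h=\rho_0^k$ and integrating by parts, we get $|\int m\,\dot d^k|\le C\omega_m(\rho_0^k)$.

Let $\eta\ge0$ be a smooth cutoff equal to $1$ on a ball $U$, and let $u_k=\int\eta|V^k|_M^2\,dz$. From (5.3),

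$$
(1+c)u_k\le u_{k-1}+C\sum_m\omega_m(\rho_0^k), \tag{5.5}
$$

where $m$ runs over the finitely many functions $\eta\dot\alpha_i,\eta\dot\beta_i,\eta\dot\psi_i$. Translations are continuous in $L^1$, so $u_k\to0$.

By (5.2) and local uniform boundedness, $G^k\to G$ in $L^p_{\rm loc}(\Theta\times\mathbb R^n)$ for every finite $p$. Theorem 2.1 identifies $G$ with $\nabla_\theta\mathcal L$ almost everywhere. This proves part 1.

### 5.2. The rate

Under the assumptions of part 2, the map $z\mapsto x$ is bi-Lipschitz, its inverse being $\nabla g+K^*\nabla f(K\cdot)$. Zero rows of $K$ contribute nothing to the sum in (5.3), and we omit them. For every other component $a_i$ of $\mathbf Kx$, the image under $z\mapsto a_i(z)$ of Lebesgue measure on a ball has a bounded density.

Let $\kappa_i(z)$ be the second derivative of the corresponding potential of $g$ or $f$, evaluated at $a_i(z)$. Mollify this second derivative in one variable, and compose with $a_i$. By (5.4) and the density bound, the result approximates $\kappa_i$ within $C\omega(h)$ in $L^1$ of a ball, and its gradient there has $L^1$ norm at most $C\omega(h)/h$. Thus $\kappa_i$ has local $L^1$ modulus $C\omega$ as a function of $z$.

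Almost everywhere,

$$
\dot x=(D^2g(x)+K^*D^2f(Kx)K)^{-1}\dot z .
$$

Choose $\gamma$ strictly smaller than the modulus of convexity of $g$. Then $\alpha_i$ and $\beta_i$, as functions of $a_i$, have slopes between two positive constants, and the slope of $\psi_i$ is their geometric mean. So $\dot\alpha_i,\dot\beta_i,\dot\psi_i$ are Lipschitz functions of the vector $\kappa(z)$. Since $h\le C\omega(h)$, we have $\omega_m\le C\omega$ in (5.5).

Iterating (5.5) from step $\lfloor k/2\rfloor$ gives

$$
u_k\le C(1+c)^{-k/2}+C\omega(\rho_0^{k/2})\le C\omega(\rho^k)
$$

for some $\rho<1$. With (5.2), this is the announced estimate. Finally, (2.1) is equivalent to $\sum_k\omega(\rho^k)<\infty$. In that case $\sum_k|G^k-\nabla_\theta\mathcal L|^2$ is finite almost everywhere. ∎

## 6. Divergence

### 6.1. A scalar model

Take (2.2), $K=\theta$ and zero initial values. Let $f\in C^{1,1}(\mathbb R)$ satisfy $f'(0)=0$ and $|f''-1|\le\varepsilon$, with $\varepsilon$ small. All constants below are uniform over such $f$ and over $(\theta,z)$.

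The limit satisfies $x+\theta y=z$, $y=f'(q)$ and $q=\theta x$. Hence $q\in(0.2,0.9)$ and $\theta y/x>2$. We need three properties of the iterates.

**(a) Stability.** Replacing $f$ by another admissible $\bar f$ changes every $q^k$ by at most $C\|f'-\bar f'\|_\infty$. Indeed, the iteration is a uniform contraction, and each step is perturbed by at most that amount.

**(b) No concentration.** For the same reason,

$$
\partial_zq^k=\frac\theta{1+\theta^2}+O(\varepsilon+\rho^k)\quad\text{a.e.},
$$

with $\rho<1$. So there is $k_0$ such that $|\{z:q^k\in Z\}|\le C|Z|$ for all $k\ge k_0$ and all Borel sets $Z$. The same holds for $q$.

**(c) Separation.** There are $c>0$ and a positive integer $L$ such that, for large $N$, at least $cN$ of the points $q^N,\dots,q^{2N}$ are pairwise more than $2^{-LN}$ apart.

To prove (c), note that the right side of (4.1) is here a Lipschitz function of $w^k$ that vanishes at $w$. So $|w^{k-1}-w|\le C|w^k-w|$, and $|w^k-w|\ge c_1^{k+1}$ for some $c_1>0$. Next, eliminate $x^{k+1}$ from the equation

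$$
y^{k+1}+\tfrac14q^{k+1}=y^k+\tfrac\theta4(2x^{k+1}-x^k).
$$

The coefficient of $x^k$ becomes $3\theta/20\ne0$. Together with contraction, this gives, for $k\ge1$,

$$
|w^k-w|\le C\max\{|q^k-q|,|q^{k+1}-q|\},\qquad |q^{k+l}-q|\le C\rho^l|w^k-w| .
$$

Fix $T\ge2$ with $C^2\rho^T\le1/2$. For $k=N,N+T,N+2T,\dots$, select whichever of $q^k,q^{k+1}$ is farther from $q$. Each selected distance to $q$ is at most half the preceding one, and is at least $c_1^{k+1}/C$. This proves (c).

The next lemma shows that a wrong second derivative is visible in the computed gradient.

**Lemma 6.1.** *Suppose that $\kappa=f''(q)$ exists, and that $Y^k=\kappa_kQ^k$ for large $k$, with $|\kappa_k-1|\le\varepsilon$. Then $G^k$ is bounded and, with $\lambda=(4+\theta y/x)/5>1$,*

$$
|\kappa_k-\kappa|\le C\sum_{l\ge-1}\lambda^{-l}|G^{k+l}-\partial_\theta\mathcal L|+o(1).
$$

*Proof.* The adjoint states are bounded, by contraction. Differentiating $x+\theta f'(\theta x)=z$ gives $\partial_\theta\mathcal L=yX+xY$, where

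$$
X=-\frac x{1+\theta^2\kappa}\ne0,\qquad Y=\kappa\theta X .
$$

Put $d_k=G^k-\partial_\theta\mathcal L$. Then

$$
\begin{aligned}
d_k&=y(X^k-X)+x(Y^k-Y)+o(1),\\
5(X^{k+1}-X)&=4(X^k-X)-\theta(Y^k-Y)+o(1).
\end{aligned}
$$

Hence

$$
X^{k+1}-X=\lambda(X^k-X)-\frac\theta{5x}d_k+o(1).
$$

Since $\lambda>1$ and the sequence is bounded, $|X^k-X|\le C\sum_{l\ge0}\lambda^{-l}|d_{k+l}|+o(1)$. The same bound follows for $|Y^k-Y|$. Finally,

$$
(\kappa_k-\kappa)\theta X=Y^k-Y-\kappa_k(Q^k-\theta X),
$$

and (4.10) bounds $|Q^k-\theta X|$ by the adjoint errors at steps $k-1$ and $k$. ∎

The only property of the state iterates used in this proof is their convergence to $(x,y)$.

### 6.2. Proof of Theorem 2.3

*Scales.* Let $n_j=\Lambda^j$ and $\delta_j=2^{-Ln_j}$. The integer $\Lambda\ge3$ is chosen so large that $\rho^{n_{j+1}}\le\delta_j^3$. Put

$$
\bar\mu_j=\min\{1/n_j,\ \omega(\delta_j^2)\}.
$$

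This sequence decreases to zero. Since (2.1) fails, Cauchy's condensation test gives $\sum n_j\bar\mu_j=\infty$. Exchanging the order of summation then gives $\sum n_j(\bar\mu_j-\bar\mu_{j+1})=\infty$.

Let $\mu_j=\bar\mu_j-\bar\mu_{j+1}$ if this number is at least $2^{-j}/n_j$, and let $\mu_j=0$ otherwise. Then

$$
\sum_jn_j\mu_j=\infty,\qquad n_j\mu_j\le1,\qquad\sum_{i\ge j}\mu_i\le\omega(\delta_j^2). \tag{6.1}
$$

*The potential.* Divide $[0,1)$ into half-open cells of length $\delta_j$. Let $Z_j$ be the union of $\lfloor\mu_j/\delta_j\rfloor$ of these cells, chosen uniformly at random and independently for different $j$. Let $h_j(a)$ count the indices $i\le j$ with $a\in Z_i$. Define

$$
u_j(a)=3^{-h_j(a)}(-1)^{\lfloor a/\delta_j^2\rfloor}\mathbf 1_{Z_j}(a),\qquad f''=1+\varepsilon\sum_{j\ge1}u_j,\qquad f'(0)=0 .
$$

We have $\sum_j|u_j|\le1/2$. Let $f_j$ be the potential obtained from the first $j$ terms. Each $u_j$ has mean zero on every dyadic interval of length $2\delta_j^2$, so

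$$
\|f'-f_{j-1}'\|_\infty\le C\delta_j^2 . \tag{6.2}
$$

*The modulus.* For every realization,

$$
\|u_j(\cdot+h)-u_j\|_1\le2\mu_j\min\{1,h/\delta_j^2\}.
$$

By (6.1), the terms with $\delta_j^2\le h$ sum to at most $2\omega(h)$. The nonzero $\mu_j$ lie between $(2\Lambda)^{-j}$ and $1$, while $\delta_j^{-2}$ grows doubly exponentially. So the sum of the other terms is at most a constant times its last nonzero term. By concavity, that term is at most $2h\,\omega(\delta_j^2)/\delta_j^2\le2\omega(h)$. Thus $f''$ has $L^1$ modulus $\omega$.

*Choice of a realization.* Fix $(\theta,z)$, and denote by $q^k_{j-1}$ the iterates for $f_{j-1}$. They depend only on $Z_1,\dots,Z_{j-1}$. Let $\mathcal A_j$ be the event that $q^k_{j-1}\in Z_j$ for some $k\in[n_j,2n_j]$.

For large $j$, these iterates visit at least $cn_j$ different cells of $[0,1)$, by (c). So, for some $c'>0$,

$$
\mathbb P(\mathcal A_j\mid Z_1,\dots,Z_{j-1})\ge1-(1-|Z_j|)^{cn_j}\ge c'n_j(\mu_j-\delta_j).
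$$

The right side has a divergent sum. By the conditional Borel–Cantelli lemma, almost surely infinitely many $\mathcal A_j$ occur. By Fubini's theorem, we can fix a realization for which this happens at almost every $(\theta,z)$.

*The true iterates.* Apply (b) and the first Borel–Cantelli lemma. For almost every $(\theta,z)$, the following hold for all large $j$.

- The limit $q$ is not in $Z_j$. The exceptional measure is $O(\mu_j)$.
- No $q^k$ with $k\in[n_j,2n_j]$ lies within $C\delta_j^2$ of $\delta_j\mathbb Z$. The exceptional measure is $O(n_j\delta_j)$. By (a) and (6.2), $q^k$ and $q^k_{j-1}$ then lie in the same cell of length $\delta_j$.
- The limit $q$ is farther than $C\rho^{n_j}$ from $\delta_{j-1}^2\mathbb Z$. The exceptional measure is $O(\delta_{j-1})$. Then $q$ and all $q^k$ with $k\ge n_j$ lie in one cell of length $\delta_{j-1}^2$.

Also by (b), we may assume that $f'$ is differentiable at $q$ and at all $q^k$ with $k\ge k_0$, with derivative given by the series. Since $\tilde y^{k-1}=\sigma q^k+f'(q^k)$, this is the differentiability claimed in the theorem.

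Let $h$ be the finite number of sets $Z_i$ that contain $q$. For infinitely many $j$ there is $k\ge n_j$ with $q^k\in Z_j$, with $h_j(q^k)=h+1$, and with $u_i(q^k)=u_i(q)$ for all $i<j$. For these $k$,

$$
|f''(q^k)-f''(q)|\ge\varepsilon\Big(3^{-h-1}-\sum_{l\ge2}3^{-h-l}\Big)=\frac\varepsilon2\,3^{-h-1}.
$$

By Lemma 6.1, $G^k$ does not converge to $\partial_\theta\mathcal L$. By Theorem 2.2, a subsequence does converge to it almost everywhere. Hence $G^k$ diverges almost everywhere. ∎

### 6.3. Proof of Theorem 2.4

Let $s=4/5$ and $\delta_k=s^{2k}/100$. Let $\zeta\in C^{1,1}(\mathbb R)$ be periodic with $|\zeta''|=1$ almost everywhere. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near $0$. Define

$$
f(q)=\tfrac12|q|^2+\varepsilon\sum_{k\ge1}\delta_k^2\,\zeta\Big(\frac{q_1}{\delta_k}\Big)\,\chi\Big(\frac{q_2-s^k}{\delta_k}\Big).
$$

The terms of the sum have disjoint supports and uniformly bounded Hessians, and $|\nabla f(q)-q|\le Cq_2^2$. For small $\varepsilon$, the function $f$ is therefore strongly convex and $C^{1,1}$. On the axis $q_2=0$, its gradient is differentiable with $D^2f=I$. The solution and the loss are those of the scalar model with $f''\equiv1$.

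The dual step solves $\sigma q^k+\nabla f(q^k)=\tilde y^{k-1}$, which has a unique solution. On the line $q_2=s^k$ we have $\partial_2f=s^k$, and $(1+\sigma)s=1$. By induction, $q_2^k=y_2^k=s^k$ for all $k\ge1$.

The first components thus follow the scalar iteration with

$$
y_1^k=q_1^k+\varepsilon\delta_k\zeta'(q_1^k/\delta_k).
$$

Property (b) holds with the same proof. So, for almost every $(\theta,z)$ and all $k\ge k_0$, the Hessian $D^2f(q^k)$ exists and equals $\operatorname{diag}(1\pm\varepsilon,1)$.

Lemma 6.1 applies to the first components, with $\kappa=1$ and $|\kappa_k-\kappa|=\varepsilon$. Averaging its inequality over $k$ gives

$$
\liminf_N\operatorname{av}_N|G^k-\partial_\theta\mathcal L|>0 .
$$

Since $G^k$ is bounded, the theorem follows. ∎

## 7. Application to shearlets and total variation

The denoising model of [1, Section 7] is

$$
\min_u\ \tfrac\mu2|u-u_{\rm noisy}|^2+f(K(\theta)u),
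$$

where the shearlet transform $K(\theta)$ depends polynomially on its weights and filter coefficients. This is $(\mathcal P)$ with $g=\frac\mu2|\cdot|^2$ and $z=\mu u_{\rm noisy}$. Gaussian noise gives $z$ an absolutely continuous law. A training set with independent noise is a single problem of the same form, with a block-diagonal operator.

The theory of [1] requires a $C^{2,\alpha}$ smoothing of the absolute value, and the case $f=\|\cdot\|_1$ is tested there only numerically. Theorem 2.1 and Remark 1 apply directly to $f=\|\cdot\|_1$, whatever the redundancy of the transform. They also apply to the $\ell^{2,1}$ norm, and hence to the isotropic total variation with learned filters. For the Huber function, or any convex potential whose second derivative has bounded variation, Theorem 2.2 applies with $\omega(h)=h$ and gives a linear rate in mean square.

These statements concern the gradient at a fixed, generic parameter. They do not cover a prescribed exceptional parameter, or the convergence of the outer learning loop.
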